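# Which Sparse Topologies Can Self-interested Agents Grow Without Rewiring? The Case of Three-Hop Benefits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhamal and Narahari asked when identical myopic agents, entering a network one at a time, form a desired topology. They gave sufficient conditions for stars, $k$-stars, complete graphs and bipartite Turán graphs. We study the question for arbitrary topologies of bounded degree, in their model without intermediation rents. The network grows from a base graph, and its topology is the graph induced on the entrants.

For each degree bound we give one open set of conditions, in which benefits drop sharply beyond distance three, with the following properties. Every periodic graph of girth at least five is formed from a suitable finite base graph under every order of moves, together with an arbitrarily small fraction of helper nodes of degree at most one. Conversely, if growth from a base graph never rewires the network and respects the degree bound, then some order of moves gives an eventually periodic topology. Finally, base graphs of this kind and of bounded size can form a class of topologies to any accuracy if and only if the class is hyperfinite and has few cycles of length three or four. Thus trees and planar graphs of girth at least five can be formed approximately, and expanders cannot.

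## 1 Introduction

The owner of a network often cares about its shape, but the links are chosen by the members. Each member weighs the benefit of being close to others against the cost of keeping links. The owner can hope only for a shape that these choices both produce and preserve. We use the standard notion of preservation, writing $u_v(g)$ for the utility of node $v$ in network $g$.

**Definition 1** [3]. A network is *pairwise stable* if no node gains by deleting one of its links, and no missing link would benefit one end without harming the other.

We say *stable* for pairwise stable. A *short cycle* is a cycle of length three or four. Our characterization uses the following notion, due to Elek.

**Definition 2** [13]. A class of finite graphs is *hyperfinite* if for every $\varepsilon>0$ there is an $R$ such that every member with $n$ nodes can be split into components of at most $R$ nodes by removing at most $\varepsilon n$ links.

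### 1.1 Motivation

Dhamal and Narahari [1] posed the inverse problem of network formation: given a topology, find conditions under which best responses lead to it, whoever happens to move. In each of their topologies, an ordinary member is linked either to a center alone or to a constant fraction of the population. An organization may instead want each member to have a few colleagues, arranged in teams, along a chain, or in a lattice.

This seems hard to arrange. Identical agents who care only about distances cannot recognize an intended partner, and a new node may be approached by anyone. We ask how much structure can be forced nevertheless. As in the treatment of $k$-stars in [1], the owner may choose the initial network, called the base graph. Afterwards all nodes, including those of the base graph, follow the same fixed utility function. We also take up the question, left open in [1], of forming a topology approximately.

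### 1.2 Relevant Work

Distance-based utilities and pairwise stability originate with Jackson and Wolinsky [3]. Myopic dynamics were studied by Watts [4] and by Jackson and Watts [5]. Recent structural results for other payoffs concern nested neighborhoods, overlapping cliques and core–periphery networks [6, 7].

The closest work is [1] and its journal version [2], which also measures deviations from a desired topology by edit distance. These papers derive sufficient conditions for particular families. To our knowledge, no published result for their model forms general sparse topologies or characterizes those that can be formed.

Other approaches design the agents. Lichter, Griffin and Friesz [8] choose payoffs that stabilize a prescribed degree sequence. Graph grammars [9] and network constructors [10] assemble graphs by giving nodes internal states and rules. Our agents have no internal state, and their utility depends on the desired topology only through its degree bound.

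We borrow three ideas. Covering graphs describe what anonymous nodes cannot distinguish, as in Angluin [11]. Describing a periodic graph by a finite quotient is the voltage graph construction [12]. Approximating a hyperfinite graph through the frequencies of its small pieces is standard in property testing [14, 15].

### 1.3 Contributions of the Paper

Fix a degree bound $D$. We assume no intermediation rents and the conditions (C) of Section 2.1, which require a sharp drop in benefits beyond distance three. A topology means the graph induced on the entrants. We call a base graph *orderly* if it grows indefinitely, every move adds a link at the latest entrant, and degrees in the topology stay bounded.

- **Construction** (Theorem 1, Corollary 1). Any sufficiently large finite graph of maximum degree at most $D$ without short cycles is reproduced indefinitely from a base graph of linear size. Consecutive copies can be joined to give any periodic graph of this kind, such as a honeycomb strip, at the price of a small fraction of helper nodes. This holds for every order of moves.
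- **Obstruction** (Theorems 2 and 3). Every orderly base graph with $k$ nodes has a run whose topology, apart from $O(k^2)$ nodes, has bandwidth $O(k^3)$ and no short cycle. This holds however the entrants' first contacts are chosen. With the entry fee in (C), the topology of this run is eventually periodic.
- **Characterization** (Theorem 4). A class of graphs of maximum degree at most $D$ can be formed to any accuracy from orderly base graphs of bounded size if and only if it is hyperfinite and its $n$-node members have $o(n)$ short cycles.

## 2 The Recursive Model of Network Formation

### 2.1 Utility Model

Let $l(u,v)$ denote distance, $d_v$ degree, and $N[v]$ the set consisting of $v$ and its neighbors. The benefits satisfy $b_1>b_2>b_3>b_4\ge b_5\ge\dots\ge b_\infty=0$, and

$$u_v(g)=\sum_{w\ne v}b_{l(v,w)}-c\,d_v .$$

A new node whose first link goes to $v$ also pays a one-time fee $c_0d_v$, where $d_v$ is the degree before entry. This is the utility model of [1] with rent fraction $\gamma=0$, the value used there for $k$-stars. Put

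$$\alpha=\frac{c-b_1+b_2}{b_2-b_3},\qquad \theta=\frac{c_0-b_2+b_3}{b_3-b_4}.$$

For a degree bound $D\ge2$, our conditions are

$$c<b_1-b_4,\qquad 2D+2<\theta<\alpha-4. \tag{C}$$

They hold for a nonempty open set of pairs $(c,c_0)$ whenever $b_3-b_4>(2D+5)(b_2-b_3)$. An example for $D=3$ is $(b_1,b_2,b_3,b_4)=(20,16,15,1)$, $c=17$, $c_0=120$.

### 2.2 Dynamics of Network Formation

The process starts from a finite stable network, the *base graph*. A new node, or *entrant*, selects a *target* that maximizes its utility net of the fee, among nodes that accept it. It enters if this net utility is positive.

Nodes then move one at a time. The mover deletes or creates one of its links, choosing a best option among those that strictly increase its utility. A link can be created only if the other end does not lose. When no move is available, the network is stable and the next node considers entering.

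A *run* is any evolution of this kind, with arbitrary movers and arbitrary tie-breaking. The *entrant graph* $L_n$ is the graph induced on the first $n$ entrants in the stable network reached after the $n$th entry.

**Definition 3.** A base graph is *$\Delta$-orderly* if, in every run, entry never stops, every move creates a link at the latest entrant, and every $L_n$ has maximum degree at most $\Delta$.

The second requirement excludes rewiring. It is also met by the constructions of the star, the bipartite Turán graph and the $k$-star in [1].

Let $F(u)$ be the set of nodes at distance at least three from $u$. Define the *score* $\sigma(v)=\theta d_v+|F(v)|$.

**Lemma 1.** *Suppose $c<b_1-b_4$.*

1. *The gain of $u$ from a new link $uv$ is at least $(b_2-b_3)\big(|N[v]\cap F(u)|-\alpha\big)$. Equality holds if the link brings no node at distance four or more closer to $u$.*
2. *If $l(u,v)\ge4$, both ends gain from the link. Hence stable networks have diameter at most three, and both ends lose by deleting a link that lies on no short cycle.*
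3. *In a stable network with $\nu$ nodes, every node accepts an entrant. The net utility of entering at $v$ is $b_1-c+b_3(\nu-1)-(b_3-b_4)\sigma(v)$.*

*Proof.* For 1, the node $v$ contributes $b_1-c-b_{l(u,v)}$. This equals $-\alpha(b_2-b_3)$ at distance two and $(1-\alpha)(b_2-b_3)$ at distance three. Each neighbor of $v$ at distance three contributes $b_2-b_3$. No other node within distance three gets closer, and greater distances only increase the contributions.

For 2, each end gains at least $b_1-c-b_4>0$.

For 3, the target gains $b_1-c>0$. If $n_i$ nodes are at distance $i$ from $v$, the entrant receives $b_1-c+(b_2-c_0)n_1+b_3n_2+b_4n_3$, which is the stated expression. ∎

## 3 Sufficient Conditions for Formation of Sparse Topologies

A *module* is a finite graph $H$ of maximum degree at most $D$, without short cycles, in which some edges are oriented. These are the *carry edges*. We require that no vertex is both a tail and a head of carry edges.

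The *chain* $H_j$ consists of $j$ copies of the vertex set of $H$. Unoriented edges are placed within each copy. A carry edge $s\to t$ joins $s$ in copy $i$ to $t$ in copy $i+1$, for $i<j$. Without carry edges, $H_j$ is $j$ disjoint copies of $H$.

In this section, constants in $O(\cdot)$ depend only on $D$, $\alpha$ and $\theta$.

**Theorem 1.** *Assume (C). There is a constant $P_0$ such that every module $H$ with $q\ge P_0$ vertices and $\tau$ tails has a base graph with $O(q)$ nodes and the following property. In every run and for every $j$, the graph $L_{j(q+\tau)}$ consists of an induced copy of $H_j$ and $j\tau$ helper nodes of degree at most one. The base graph is $(D+1)$-orderly, and it is $D$-orderly if $\tau=0$.*

A graph on the positive integers is *periodic*, with period $p$ and span $W$, if linked nodes differ by at most $W$, and $i,i'$ are linked exactly when $i+p,i'+p$ are.

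**Corollary 1.** *Assume (C), and let $0<\varepsilon\le1$. Let $\Lambda$ be periodic with period $p$ and span $W$, with maximum degree at most $D$ and no short cycle. There are $q=O(p+W/\varepsilon)$, $\tau\le\varepsilon q$ and a $(D+1)$-orderly base graph with $O(q)$ nodes such that, in every run and for every $j$, the graph $L_{j(q+\tau)}$ consists of an induced copy of $\Lambda$ restricted to $\{1,\dots,jq\}$ and $j\tau$ helpers of degree at most one.*

*Proof.* Let $q$ be the least multiple of $p$ exceeding $\max(4W,W/\varepsilon,P_0)$, and let $H$ be the quotient of $\Lambda$ modulo $q$. Orient the edges that cross from one block of $q$ consecutive nodes to the next. Tails lie among the last $W$ positions and heads among the first $W$.

A short cycle of $H$ would lift to a walk whose displacement is a multiple of $q$ and is at most $4W$ in absolute value. This walk would be a short cycle of $\Lambda$. So $H$ is a module, and Theorem 1 applies. ∎

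For example, with $\varepsilon$ fixed, a honeycomb strip of width $w$ and unlimited length grows from $O(w)$ base nodes. The rest of this section proves Theorem 1.

### 3.1 Base Graph

Obtain $H^*$ from $H$ by attaching a new pendant vertex $s^*$ to each tail $s$. The $P=q+\tau$ vertices of $H^*$ are the *roles*, and the $s^*$ are the *helper roles*. Put $Q=\lfloor\theta\rfloor+1$ and $A=\lfloor\alpha\rfloor+1$, so that

$$\theta<Q,\qquad Q+3<\alpha<A .$$

Let $M$ be a large constant. Until it is fixed in Lemma 4, constants in $O(\cdot)$ do not depend on $M$. The base graph has four kinds of nodes.

**Hubs.** There is an *active hub* $h_r$ for each role $r$. There are also *idle hubs* $f$, each with a set $X_f$ of $Q$ or $Q+1$ roles.

For each carry edge $e=(s\to t)$, the idle hubs include $f_e^0,\dots,f_e^A$, with sets of size $Q$. The set of $f_e^0$ meets the closed neighborhood of $s$ in $H^*$ exactly in $t$. The sets of $f_e^1,\dots,f_e^A$ contain $s$.

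All pairs of hubs are linked, except:

- $h_r,h_s$, when $rs$ is an edge of $H^*$;
- $f,h_r$, when $r\in X_f$;
- $f_e^0,f_e^i$, for $1\le i\le A$.

**Workers.** Take $M$ disjoint copies of $H^*$, and $D+1$ additional isolated nodes of each helper role. Link every worker of role $r$ to $h_r$.

For each carry edge $e=(s\to t)$, delete the edge $st$ in one copy, and call its end of role $t$ the node $x_e$. Choose these copies so that the nodes $x_e$ are distinct and pairwise nonadjacent. Each carry edge conflicts with fewer than $D(D+1)$ others, so $D(D+1)$ copies suffice. The other copies are *intact*.

**Anchors.** For each carry edge $e=(s\to t)$ there is an anchor $w_e$. It is linked to $h_s$, $f_e^0$, $x_e$ and all other anchors.

**Fillers.** Each idle hub $f$ has $A$ ordinary fillers, except that $f_e^0$ has $A^2$. A filler of $f$ is linked to $f$ and to one worker of each role in $X_f$. A perfect matching joins the ordinary fillers of $f_e^0$ to those of $f_e^1,\dots,f_e^A$.

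For $e=(s\to t)$ and $i\ge1$, the hub $f_e^i$ also has one *special filler* $y_e^i$. It is linked to $w_e$ in place of a worker of role $s$.

Workers linked to fillers lie in intact copies, and none is used twice. Those linked to one filler, or to one matched pair of fillers, lie in different copies.

**Completing the choices.** We choose the idle hubs so that each role lies in $O(1)$ sets $X_f$ and all active hubs have the same degree.

First fill the sets of the hubs $f_e^i$, always adding a least-used permitted role. Each role is prescribed $O(1)$ times, there are $O(P)$ places to fill, and at least $P/2$ roles are permitted at each step if $P_0$ is large. So each role is used $O(1)$ times. The resulting degrees $\delta_r$ of the hubs $h_r$ differ by $O(1)$.

Now put $a_r=1+\delta_r-\min_s\delta_s$, and add $J=\lfloor\sum_ra_r/Q\rfloor$ idle hubs. List each role $r$ consecutively $a_r$ times, and deal the list cyclically to these hubs. For large $P_0$ we have $J\ge\max(Q,\max_ra_r)$, so each hub receives $Q$ or $Q+1$ distinct roles. All active hubs now have the same degree $d^*=\delta_r+J-a_r$.

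The number of hubs is $K=O(P)$, and $d^*\le K+M+D+1$. Each hub is nonadjacent to $O(1)$ hubs, so any two hubs are within distance two when $P_0$ is large. Each role is needed by $O(1)$ fillers, so their workers can be chosen greedily when $M$ is large. The base graph has $MP+O(P)$ nodes.

### 3.2 Directing the Dynamics

A worker of role $s$ is *waiting for* $r$ if $rs$ is an edge of $H^*$ and none of its neighbors is linked to $h_r$. A *waiting pair* consists of a worker of role $s$ waiting for $r$ and a worker of role $r$ waiting for $s$.

Call a network *admissible* if it arises from the base graph by repeating two operations: adding a worker linked only to the hub of its role, and linking a waiting pair. In such a network no worker has two worker neighbors of the same role. Workers of intact copies and the nodes $x_e$ never wait, so they receive no new links.

Workers and fillers are called *light*. A light node $v$ is linked to exactly one hub, called its hub, and

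$$|N[v]|\le Q+3<\alpha. \tag{1}$$

**Lemma 2.** *In an admissible network:*

1. *$F(h_r)$ is the set of workers waiting for $r$.*
2. *No short cycle contains a light node.*
3. *Waiting pairs are at distance four, and all other pairs are within distance three.*
4. *Both ends lose by deleting any link.*

*Proof.* We first record three facts about distances to hubs.

(a) *Anchors and special fillers are within distance two of every hub.* For $e=(s\to t)$, the only hubs that $w_e$ does not reach in two steps through $h_s$ or $f_e^0$ are $h_t$ and $f_e^1,\dots,f_e^A$. It reaches these through $x_e$ and the $y_e^i$. The filler $y_e^i$ reaches $h_s$ and $f_e^0$ through $w_e$, and all other hubs through its own hub or its workers.

(b) *Every filler is within distance two of every active hub.* An ordinary filler uses its hub or its workers.

(c) *For $i\ge1$, every filler of $f_e^i$ is within distance two of $f_e^0$.* An ordinary filler uses the matching.

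Part 1 follows from (a), (b) and the definition of waiting.

For part 2, let $y$ be light with hub $h$, and let $u$ be a non-hub neighbor of $y$. We claim:

(d) *Every hub linked to $u$ is distinct from $h$ and nonadjacent to $h$.*

(e) *No non-hub neighbor of $u$ other than $y$ is linked to $h$.*

The link $yu$ joins two workers, a worker and a filler, two matched fillers, $x_e$ and $w_e$, or $y_e^i$ and $w_e$. In each case (d) follows from the list of unlinked hubs.

For (e), the light neighbors of any non-hub node have distinct hubs, so only an anchor neighbor of $u$ could violate the claim. If $u$ is $x_e$ or $y_e^i$, it has no light neighbor with hub $h_s$ or $f_e^0$. If $u=w_e$, then $h$ is $h_t$ or some $f_e^i$ with $i\ge1$. No anchor is linked to these hubs, since $t$ is not a tail.

Now consider a short cycle through $y$. By (d) and (e) it does not contain $h$. If it contains another hub $h'$, it has the form $y,u,h',u'$. A light node has at most one anchor neighbor, so we may assume that $u$ is light. This contradicts (e), with $u$ and $y$ interchanged. So the cycle contains no hub, and three cases remain.

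- *It contains a filler $p$.* Apart from its hub, $p$ has at most one neighbor that is not a worker. So the cycle passes from $p$ into an intact copy. It must leave that copy from a different worker to a different filler $p'$. Then $p$ and $p'$ are matched and linked to the same copy, which was excluded.
- *It contains an anchor and no filler.* Then it contains a path $w_e,x_e,\dots,x_{e'},w_{e'}$ with $e\ne e'$. Since $x_e$ and $x_{e'}$ are distinct and nonadjacent, it has at least five nodes.
- *It contains only workers.* No worker has two neighbors of the same role, so the roles form a short cycle of $H^*$, which is impossible.

For part 3, every node is a hub or is linked to one. Hence hubs and anchors are within distance three of every node, and all distances are at most four. Two light nodes are within distance three if one is within distance two of the other's hub. By (b) and (c), this can fail only for a waiting pair. Conversely, linking a waiting pair gives an admissible network, so by part 2 the pair had no path of length at most three.

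For part 4, links at light nodes are covered by part 2 and Lemma 1(2). Suppose neither end of $uv$ is light. Then $v$ has at least $A$ light neighbors, provided $M\ge A$. By part 2, all of them lie in $F(u)$ once $uv$ is deleted. Since $A>\alpha$, Lemma 1(1) shows that $u$ loses. The same holds for $v$. ∎

**Lemma 3.** *Consider an admissible network in which at most $2D+2$ workers wait for each role, and all waiting pairs contain a common node $z$. Then the available moves are exactly the links joining waiting pairs.*

*Proof.* By Lemmas 1 and 2, these links are available and deletions are not. Let $u,v$ be nonadjacent and not a waiting pair. We show that one of them loses from the link.

Suppose at least one is light. If neither belongs to a waiting pair, name them so that $v$ is light. If exactly one does, call it $v$. In both cases $u$ is within distance three of every node. If both belong to waiting pairs, then both are light, and $z$ is the only node at distance four from either. The link $uv$ then brings $z$ no closer. In all three cases $u$ loses, by Lemma 1(1) and (1).

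Otherwise both nodes are hubs or anchors, and equality holds in Lemma 1(1). An active hub loses from every new link, since $|F(h_r)|\le2D+2<\alpha$. The hub $f_e^0$ loses from a link to $f_e^i$, since $N[f_e^i]\cap F(f_e^0)$ is empty by (c). An idle hub $f$ loses from a link to $w_e$, since $N[w_e]\cap F(f)\subseteq\{x_e\}$ by (a). There are no other nonadjacent pairs. ∎

**Lemma 4.** *The following holds for a sufficiently large constant $M$. Consider a stable admissible network in which at most $2D+2$ workers wait for each role. Suppose every active hub has received $j$ or $j+1$ new workers, and some have received $j$. Then the next node enters. Its target is an active hub $h_r$ that has received $j$, and $|F(h_r)|$ is smallest among such hubs.*

*Proof.* Put $S=\theta(d^*+j+1)$, so that $S\le\theta(K+M+j+D+2)$. Since $\theta>2D+2$, an active hub that has received $j$ workers has score below $S$. The other active hubs have score at least $S$.

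An idle hub $f$ has degree at least $K-O(1)$. All but $O(1)$ of the workers with roles in $X_f$ lie in $F(f)$. Hence

$$\sigma(f)\ge\theta K+Q(M+j)-O(1)\ge S$$

for large $M$, because $Q>\theta$.

A non-hub node $v$ is linked to at most one active hub. It reaches $O(P)$ workers by paths of length at most two that avoid hubs. Taking $P_0\ge2\theta+2$, we get for large $M$

$$|F(v)|\ge(P-1)(M+j)-O(P)\ge\theta(M+j)+\tfrac12PM-O(P)\ge S .$$

This also shows that $S\le\nu-1$, where $\nu$ is the number of nodes. By Lemma 1(3), entry at a node of minimum score has positive net utility, and the target is as stated. ∎

*Proof of Theorem 1.* Divide the entrants into rounds of $P$. We show by induction that, after $j$ rounds, the network is admissible, every active hub has received $j$ entrants, and the only waiting is as follows:

- for each carry edge $s\to t$, one worker of role $s$ waits for $t$;
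- for each tail $s$, exactly $D+1$ workers of role $s^*$ wait for $s$.

This holds in the base graph, which is therefore stable by Lemma 3.

Consider the next round. As long as each role has received at most one entrant in it, at most $2D+2$ workers wait for any role. By Lemma 4, the next entrant $z$ joins a hub $h_r$ not yet used in the round, and so becomes a worker of role $r$. Every waiting pair contains $z$. By Lemma 3, whatever the order of moves, $z$ is linked to exactly one worker waiting for $r$ from each role that has such a worker. The network is then stable. Thus each role receives exactly one entrant in the round.

Until some tail has received its entrant, at most $D$ workers wait for each non-tail role, while at least $D+1$ wait for each tail. By Lemma 4, all non-tail roles are therefore served before any tail. The links of the round are now determined.

- For an unoriented edge of $H$, the later of its two entrants is linked to the earlier.
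- For a carry edge $s\to t$, the entrant of role $t$ comes first and is linked to the waiting worker of role $s$. That worker is the entrant of the previous round, or a base node in the first round. The new entrant of role $s$ is left waiting.
- For a tail $s$, the entrant of role $s^*$ raises the number of waiting helpers to $D+2$. The entrant of role $s$ is then linked to one of them.

This completes the induction. The entrants with roles in $H$ induce $H_j$, and each helper has at most one entrant neighbor. Every move adds a link at the latest entrant. Degrees in the entrant graph are at most those in $H^*$. ∎

## 4 Necessary Conditions

A graph has *bandwidth* at most $w$ if its nodes can be ordered so that linked nodes are at most $w$ positions apart. The next theorem makes no assumption on the structure of the base graph beyond orderliness.

**Theorem 2.** *Suppose $c<b_1-b_4$ and $\alpha>\Delta+2$. Every $\Delta$-orderly base graph with $k$ nodes has a run in which each $L_n$, after deleting $O(k^2)$ nodes, has no short cycle and has bandwidth $O(k^3)$. The constants depend only on $\Delta$. The statement remains true if targets are chosen by any other rule.*

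*Proof.* **The run.** Let $z$ be the latest entrant. While some node is at distance at least four from $z$, give the move to the oldest entrant among these nodes, or to a base node among them if none is an entrant. By Lemma 1(2) this node has a move. By orderliness, the move is its link to $z$. Afterwards, continue in any order.

Links are never deleted, so all nodes other than $z$ stay within distance three of each other. If $z$ has at most one base neighbor, then $|N[z]|\le\Delta+2<\alpha$. Lemma 1(1) gives:

(∗) *After entering, and while it has at most one base neighbor, $z$ is linked only to nodes at distance at least four from it.*

Call two entrants *near* if the entrant graph joins them by a path of length at most three. Each entrant is near at most $\beta=1+\Delta+\Delta^2+\Delta^3$ entrants, itself included. We often use that each interior node of a path of length at most three is adjacent to one of its ends.

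**Exceptional entrants.** Call an entrant *good* if its target is a base node and it has no other base neighbor. The remaining entrants are *bad*, and they are of three kinds.

1. *At least two base neighbors.* By (∗), the first two were at distance at least three just before the second link was created. They stay within distance two afterwards. So there are at most $\binom k2$ such entrants.
2. *No base neighbor.* Any two such entrants are near, because the diameter is at most three. So there are at most $\beta$.
3. *Exactly one base neighbor $t$, which is not the target.* Just before the link $zt$ was created, $l(z,t)\ge4$ by (∗). By the choice of mover, every entrant was then within distance three of $z$. A shortest path from $z$ to an earlier entrant whose only base neighbor is $t$ avoided $t$, and hence all base nodes. So all such entrants are near $z$. There are therefore at most $\beta$ entrants of this kind for each $t$.

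Thus there are $O(k^2)$ bad entrants. Let $E=O(k^2)$ bound the number of entrants with a bad neighbor. By (∗), no link between good entrants closes a short cycle.

**Colors.** The *color* of a good entrant is its base neighbor. Its *rank* $\rho$ is its position, in order of entry, among the good entrants of that color. By (∗), linked good entrants have distinct, nonadjacent colors, and the links between any two colors form a matching.

Fix distinct nonadjacent colors $s,t$. In a stable network, let $U_{st}$ be the set of good entrants of color $s$ in $F(t)$. A good entrant of color $s$ outside $U_{st}$ is matched to color $t$ or has a bad neighbor. We need two observations.

(i) *Every $x\in U_{st}$ is near every $y\in U_{ts}$.* A path of length at most three between them avoids $s$ and $t$, and hence all base nodes. In particular, if $U_{st}$ is nonempty, then $|U_{ts}|\le\beta$.

(ii) *Suppose a good entrant $z$ of color $t$ is linked to an earlier good entrant $x$ of color $s$. If $x'$ is older than $x$ and belonged to $U_{st}$ just before $z$ entered, then $x'$ is near $z$.* When $x$ was given the move, a path of length at most three joined $z$ to $x'$. It avoided $t$, because $x'\in U_{st}$. It avoided $s$, because $l(z,x)\ge4$ implies $l(z,s)\ge3$.

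**Ranks of linked entrants.** Let $z$ and $x$ be as in (ii), and let $\mu$ be the size of the matching between their colors just before $z$ entered. At that time $x\in U_{st}$. By (i) and (ii),

$$\mu\le\rho(z)-1\le\mu+\beta+E,\qquad \rho(x)-1\le\mu+\beta+E .$$

To bound $\rho(x)$ from below, take one of these $\mu$ links, say $x''z'$, whose end $x''$ of color $s$ is younger than $x$. Distances never increase, so $x$ was in $U_{st}$ in every stable network from its own entry until that of $z$.

If $z'$ entered after $x''$, then $z'$ is near $x$ by (ii). If $x''$ entered after $z'$, then $z'\in U_{ts}$ just before that entry, and $z'$ is near $x$ by (i). So there are at most $\beta$ such links, and $\mu\le\rho(x)-1+\beta$. Therefore

$$|\rho(x)-\rho(z)|\le2\beta+E .$$

Order the good entrants by rank. Each rank occurs at most $k$ times, so the bandwidth is at most $k(2\beta+E+1)=O(k^3)$. The rule for choosing targets was never used. ∎

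For a given $n$, this proof needs orderliness only for the first $n$ entrants. With a sufficiently high linear fee we can say more. The proof of the next theorem is in the Appendix.

**Theorem 3.** *Suppose $c<b_1-b_4$, $\alpha>\Delta+2$ and $\theta>\Delta$. Every $\Delta$-orderly base graph has a run whose infinite entrant graph, numbered in order of entry, is periodic and has no short cycle after a finite initial segment is deleted.*

Conditions (C) imply the hypotheses of both theorems for $\Delta\le D+1$. Thus Corollary 1 and Theorem 3 match, up to the helpers and a finite initial segment.

## 5 Formation of Near Topologies

Two graphs with $n$ nodes are *$\varepsilon$-close* if adding and deleting at most $\varepsilon n$ links in total makes them isomorphic.

**Definition 4.** A class $\mathcal G$ of graphs of maximum degree at most $D$ is *approximately formable* if, for every $\varepsilon>0$, there are $k$ and $n_0$ with the following property. Every $G\in\mathcal G$ with $n\ge n_0$ nodes has a $D$-orderly base graph with at most $k$ nodes for which $L_n$ is $\varepsilon$-close to $G$ in every run.

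**Theorem 4.** *Assume (C). A class of graphs of maximum degree at most $D$ is approximately formable if and only if it is hyperfinite and its members with $n$ nodes have $o(n)$ short cycles.*

*Proof.* Suppose the class is approximately formable. Fix $\varepsilon$, take a large member $G$, and apply Theorem 2 to its base graph. Let $w=O(k^3)$ be the bandwidth bound.

Cut the ordering of the good entrants into intervals of length $\lceil Dw/\varepsilon\rceil$. At most $Dw$ links cross each boundary, so at most $\varepsilon n$ links join different intervals. Hence removing at most $2\varepsilon n+O(k^2)$ links from $G$ leaves components of bounded size without short cycles.

For large $n$, this is at most $3\varepsilon n$ links. Smaller members already have bounded size, so the class is hyperfinite. Each link lies on at most $D^2$ short cycles, so $G$ has at most $3D^2\varepsilon n$ of them. Since $\varepsilon$ is arbitrary, their number is $o(n)$.

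Conversely, suppose the class has both properties, and fix a small $\eta>0$. From any large member $G$ we can remove at most $\eta n$ links so that no short cycle remains and all components have at most $R=R(\eta)$ nodes.

Take one graph of each isomorphism type with at most $R$ nodes, and let $Z$ be their total number of nodes. Put $j=\lceil\eta n/Z\rceil$. For each type occurring $a$ times as a component, put $\lfloor a/j\rfloor$ copies of it into a graph $H$.

Then $j$ copies of $H$ account for all but at most $(j-1)Z\le\eta n$ nodes. The number $q$ of vertices of $H$ satisfies

$$(1-\eta)\,n/j\le q\le Z/\eta .$$

So $q\ge P_0$ if $\eta$ is small and $n$ is large. Apply Theorem 1 to $H$ without carry edges. The base graph has $O(Z/\eta)$ nodes, and in every run the first $jq$ entrants form $j$ copies of $H$. The remaining nodes meet at most $D\eta n$ links in each of $G$ and $L_n$. Hence the two graphs are $(2D+1)\eta$-close. ∎

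Planar graphs of bounded degree are hyperfinite, as are bounded-degree graphs excluding any fixed minor (see [14, 15]). So under (C), the graphs of maximum degree at most $D$ in these classes that have no short cycles are approximately formable. This includes all trees of maximum degree at most $D$.

**Corollary 2.** *Assume (C), and fix $\lambda>0$. Let $G$ have $n$ nodes, and suppose every set $Y$ of at most $n/2$ nodes has at least $\lambda|Y|$ outgoing links. If a $D$-orderly base graph makes $L_n$ $(\lambda/4)$-close to $G$ in every run, then it has $\Omega(n^{1/3})$ nodes.*

*Proof.* By Theorem 2, in some run $L_n$ has a bisection crossed by $O(k^3)$ links. Hence $\lambda\lfloor n/2\rfloor\le\lambda n/4+O(k^3)$. ∎

### 5.1 Intuition Behind the Results

Under (C), a node with few links is worth linking to only if this shortens a distance of four or more. A missing link between two active hubs puts their unmatched workers at distance four. So the links absent among these hubs prescribe the links present among the entrants.

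The entry fee distributes entrants over the active hubs in rounds. Waiting helpers delay the tails, which allows one round to be joined to the next. Anchors keep the beginning of the chain from linking to its growing end.

The obstruction has the same source. An entrant cannot select among the nodes waiting for it, so they may be served in order of age. This keeps linked nodes at nearly equal ranks.

### 5.2 Connection to Efficiency

Since $b_1-c<b_2$, no network with $\nu$ nodes has total utility above $b_2\nu(\nu-1)$, and the star attains this asymptotically. As in [1], we ignore the one-time fees.

For a fixed module, the networks of Theorem 1 have $O(\nu)$ links. Workers of the same role are at distance two, and all but $O(\nu)$ other pairs are at distance three. Their efficiency relative to the optimum therefore tends to

$$\frac1P+\Big(1-\frac1P\Big)\frac{b_3}{b_2}.$$

This equals the ratio found in [1] for a $P$-star, so the added structure has no asymptotic welfare cost relative to that topology. The ratio exceeds $1-1/\alpha$, because $c<b_1-b_4$ gives $\alpha(b_2-b_3)<b_2$.

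## 6 Discussion and Future Work

Under (C), the conditions no longer need to be tailored to the topology. The base graph selects the topology, and Theorem 4 says exactly which classes bounded orderly base graphs can approximate.

The scope of the results is limited in four ways.

- The topology is the graph among the entrants. In our construction each entrant also keeps a link to one hub.
- The conditions require a sharp drop after distance three, so they exclude the untruncated geometric benefits $b_i=\delta^i$.
- We assume $\gamma=0$. The inequalities that exclude unwanted moves and targets are strict, so Theorem 1 persists up to any fixed number of entrants for all sufficiently small $\gamma>0$. We make no claim for positive rents and unlimited growth.
- The obstruction concerns formation without rewiring and under every order of moves. It does not rule out properties that hold only with high probability.

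It remains open whether rewiring or other conditions allow a bounded base graph to form a prescribed class of bounded degree that is not hyperfinite. It would also be interesting to find the smallest orderly base graph for an expander without short cycles. Our results place its size between $\Omega(n^{1/3})$ and $O(n)$.

## References

[1] S. Dhamal and Y. Narahari. Sufficient conditions for formation of a network topology by self-interested agents. arXiv:1201.1676, 2012.

[2] S. Dhamal and Y. Narahari. Formation of stable strategic networks with desired topologies. *Studies in Microeconomics*, 3(2):158–213, 2015.

[3] M. O. Jackson and A. Wolinsky. A strategic model of social and economic networks. *Journal of Economic Theory*, 71:44–74, 1996.

[4] A. Watts. A dynamic model of network formation. *Games and Economic Behavior*, 34:331–341, 2001.

[5] M. O. Jackson and A. Watts. The evolution of social and economic networks. *Journal of Economic Theory*, 106:265–295, 2002.

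[6] E. Sadler and B. Golub. Games on endogenous networks. arXiv:2102.01587, 2021.

[7] I. Arieli, J. Correia-da-Silva, W. Hann-Caruthers and A. Rubinchik. Strategic centrality and the emergence of core-periphery networks. arXiv:2609.02357, 2026.

[8] S. Lichter, C. Griffin and T. Friesz. A game theoretic perspective on network topologies. arXiv:1106.2440, 2011.

[9] E. Klavins, R. Ghrist and D. Lipsky. A grammatical approach to self-organizing robotic systems. *IEEE Transactions on Automatic Control*, 51(6), 2006.

[10] O. Michail and P. G. Spirakis. Simple and efficient local codes for distributed stable network construction. *Distributed Computing*, 29, 2016.

[11] D. Angluin. Local and global properties in networks of processors. In *Proceedings of STOC*, 1980.

[12] J. L. Gross and T. W. Tucker. *Topological Graph Theory*. Wiley, 1987.

[13] G. Elek. The combinatorial cost. *L'Enseignement Mathématique*, 53, 2007.

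[14] I. Benjamini, O. Schramm and A. Shapira. Every minor-closed property of sparse graphs is testable. arXiv:0801.2797, 2008.

[15] I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. *SIAM Journal on Computing*, 42(3), 2013.

## Appendix

*Proof of Theorem 3.* Use the run and notation of Theorem 2, breaking ties between base nodes as targets by a fixed order. That theorem gives the claim about short cycles. Constants below may depend on the run, but not on time.

Call a color *recurrent* if it is used infinitely often. From some time on, every entrant is good and has a recurrent color. We consider only such times.

**The recurrent colors stay balanced.** Let $m_t$ count the good entrants of color $t$, and let $m$ be the maximum of $m_t$ over recurrent colors. For recurrent $t$, the difference $d_t-m_t$ is constant. Apart from $O(1)$ nodes, $F(t)$ is the union of the sets $U_{st}$ over recurrent colors $s\ne t$ nonadjacent to $t$.

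If $|U_{st}|>\beta$, then $U_{ts}$ is empty by (i). Every good entrant of color $t$ without a bad neighbor is then matched to color $s$, so $|U_{st}|\le m_s-m_t+E$. Once $m_t>E$, the degree bound allows this for at most $\Delta$ colors $s$. Hence

$$\theta m_t\le\sigma(t)\le\theta m_t+\Delta(m-m_t)+O(1).$$

Whenever $m$ is about to increase, the target has score at least $\theta m$. Its score is minimal, so $(\theta-\Delta)(m-m_t)\le O(1)$ for every recurrent $t$. Between these times, $m-m_t$ does not increase.

It follows that $m-m_t$ and $|F(t)|$ are bounded. Each recurrent color is therefore the target at bounded intervals.

**Links have bounded span.** Whenever $t$ is the target, the oldest entrant in $F(t)$, if there is one, links to the newcomer and leaves $F(t)$ permanently. No existing node ever joins $F(t)$. Thus there is a constant $T$ such that, eventually, all entrants in $F(t)$ are among the latest $T$, for every recurrent $t$. By (∗), every later link between entrants has span at most $T$. The set of base nodes in $F(t)$ can only shrink, so it is eventually constant.

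**The process has finitely many states.** Define the state to consist of the numbers $m-m_t$ for recurrent $t$, together with the ordered, colored graph on the latest $4T$ entrants.

At late times, an entrant among the latest $T$ lies in $F(t)$ exactly when its color is distinct from and nonadjacent to $t$, and it has no neighbor of color $t$. So the state determines the differences between the scores of recurrent colors, and hence the next target $t$.

The newcomer $z$ is good, so by (∗) its remaining links go only to entrants at distance four. A member $x$ of $F(t)$ is within distance three of $z$ exactly when $z$ has a neighbor of the color of $x$, or the entrant graph joins them by a path of length at most three. Both tests involve only $z$ and the latest $3T$ entrants.

The state therefore determines all links of $z$, and with them the next state. There are finitely many states, so their sequence is eventually periodic, and so is the entrant graph. ∎
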